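\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Sas}{{\c S}a{\c s}o{\u g}lu}

\title{\Large\bf Universal codes from Ar{\i}kan's kernel for $q$-ary channels, $q=2^r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the polar codes of Park and Barg, each input symbol of the transform
$H_2^{\otimes n}$ modulo $q=2^r$ carries between $0$ and $r$ data bits, and the
channel dictates how many. We show that a different decoder removes this
dependence. For any $0<R<C\le r$ there is one sequence of codes of the same form,
translated by a known vector, that has rate at least $R$ and is reliable on every
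$q$-ary memoryless channel of symmetric capacity at least $C$. A receiver that
knows the channel can decode length $N$ in time $O(N\log^4N)$ with error
probability $2^{-\Omega((\log N)^{5/4})}$. Maximum likelihood decoding gives
$2^{-N^\alpha}$ for every $\alpha<1/2$. With the usual successive cancellation
decoder, the rate of such a sequence is at most $\lceil C\rceil C/r$. For a
randomly translated code we also find, up to closure, all the proportions of
$0,1,\dots,r$-bit symbols that a given channel supports. The codes are obtained by
random choice, and the constants are not estimated.
\end{abstract}

\section{Introduction}
Ar{\i}kan's polar codes \cite{ari} attain the symmetric capacity of a binary-input
channel by means of the matrix $G_N=H_2^{\otimes n}$, where $N=2^n$ and
$H_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Under successive
cancellation (SC) decoding, almost every input of $G_N$ sees a nearly perfect or a
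nearly useless channel, and the data are placed in the inputs of the first kind.
\Sas, Telatar and Ar{\i}kan \cite{sta} extended this to prime alphabets.

For addition modulo $q=2^r$, Park and Barg \cite{pb} proved that there are $r+1$
limiting channels; see also Sahebi and Pradhan \cite{sp}. The $k$th of them passes
the $k$ least significant bits of a symbol and loses the others. Their codes
therefore assign to each symbol a number of data bits, which is computed from the
channel. The conclusion of \cite{pb} suggests that the proportions of these numbers
might be adjusted while the total is kept fixed. For the kernel $H_2$ and SC
decoding at capacity there is no such freedom, since polarization fixes the
proportions.

In this paper we keep the kernel and the alignment of the data bits, allow a known
shift of the codewords, and leave the decoder free. We find how much freedom there
is then. The feasible proportions are described by $r$ linear inequalities
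(Theorem~\ref{thm:region}). Outside a small frozen set, the numbers of bits may be
assigned to the symbols at random. If the bits are spread as evenly as possible,
the inequalities hold for all channels of a given capacity at once. This yields
universal codes with quasi-linear decoding (Theorem~\ref{thm:main}). For instance,
a code with one data bit in almost every symbol works on all $q$-ary channels of
symmetric capacity one bit. Under SC decoding the universal rate for this class is
at most $1/r$.

Universality has been studied mostly for binary inputs. Polar codes are not
universal under SC decoding \cite{hku}. The code designed for the binary symmetric
channel is universal under maximum likelihood (ML) decoding \cite{sas}. Hassani and
Urbanke \cite{hu} and \Sas{} and Wang \cite{sw} obtained efficiently decodable
universal codes by changing the encoder, and \cite{sw} notes an extension to
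nonbinary alphabets. Their efficient decoders have better error bounds than ours.
The difference is that we use $G_N$ unchanged and only freeze its inputs. We know
of no earlier universal, efficiently decodable code of this form, even for $q=2$.

Inequalities like ours occur for group codes \cite{cf} and quasi-structured codes
\cite{hsp}, where achievability is proved with a random generator matrix. Our first
step is to show that the fixed matrix $G_N$ does as well in terms of entropy. It
uses the polynomial Freiman--Ruzsa theorem \cite{ggmt}, which Abbe, Sandon,
Shashkov and Viazovska \cite{assv} applied to Reed--Muller codes. Their argument
needs the affine symmetry of those codes, which ours lack. Other ideas taken from
the Reed--Muller literature are credited where they are used.

Section~\ref{sec:main} states the results, describes the codes and analyzes
decoding. Section~\ref{sec:ord} uses ordered channels to show in what respects the
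results are best possible.

\section{Universal coding for $q$-ary channels}\label{sec:main}

\subsection{Notation}
Let $q=2^r$, $r\ge1$. Logarithms are binary, and $[x]_j=x\bmod 2^j$. We index
vectors in $\Z_q^N$ by the subsets of $\{1,\dots,n\}$. Up to the order of the
coordinates,
\begin{equation}\label{eq:G}
 (uG_N)_S=\sum_{T\subseteq S}u_T \pmod q .
\end{equation}
An \emph{allocation} $k=(k_S)\in\{0,\dots,r\}^N$ and a \emph{shift} $c\in\Z_q^N$
define the code
\[
 \cC(k,c)=\{uG_N+c:\ 0\le u_S<2^{k_S}\text{ for all }S\}
\]
of rate $\frac1N\sum_Sk_S$. Its \emph{profile} is the empirical distribution of the
numbers $k_S$. The codes of \cite{pb} have this form, with $c$ the transform of the
frozen bits. We allow any $c$. Error probabilities are block error probabilities
for a uniform message, and the decoder knows the channel.

Let $W:\Z_q\to\cY$ be a discrete memoryless channel (DMC) with uniform input $X$
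and output $Y$. Let $\pi$ be a distribution on $\{0,\dots,r\}$. Put
\[
 I_j(W)=I(X;Y\mid [X]_j),\quad R_j(\pi)=\sum_{i>j}(i-j)\pi_i .
\]
Then $I_0(W)=I(W)$ is the symmetric capacity, and
\begin{equation}\label{eq:Ij}
 I_j(W)\ge I(W)-j .
\end{equation}
We write $\pi^C$ for the distribution on $\{\lfloor C\rfloor,\lceil C\rceil\}$ with
mean $C$.

Call $W$ \emph{symmetric} if $\Z_q$ acts on $\cY$ so that $W(y+a|x+a)=W(y|x)$. On
such a channel the receiver can turn any shift into any other, so one may take
$c=0$.

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $0<R<C\le r$. For all large $N=2^n$ there is a code $\cC(k,c)$ of rate at least
$R$, with $k_S\in\{0,\lfloor C\rfloor,\lceil C\rceil\}$, such that the following
hold uniformly over all $q$-ary DMCs with $I(W)\ge C$.

(a) Some decoder of complexity $O(N\log^4N)$ has error probability
$2^{-\Omega(n^{5/4})}$.

(b) For every $\alpha<1/2$, the ML error probability is $O(2^{-N^\alpha})$.
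\end{theorem}

This is a consequence of the following description of the feasible profiles.

\begin{theorem}\label{thm:region}
Let $\kappa\ge1$ be the largest point in the support of $\pi$. Let $\cW$ be a
compact set of channels with a common finite output alphabet $\cY$ such that
\begin{equation}\label{eq:cond}
 R_j(\pi)<I_j(W)\quad\text{for }0\le j<\kappa,\ W\in\cW .
\end{equation}
For every $\epsilon>0$ and all large $N$ there is a set $F$ of at most $\epsilon N$
positions with the following property. Put $k_S=0$ on $F$, draw the other $k_S$
independently from $\pi$, and draw $c$ uniformly. Then (a) and (b) hold for the
average error probability, uniformly on $\cW$.

Conversely, suppose that the profiles of a sequence of allocations tend to $\pi$
and that the ML error probability on $W$, averaged over $c$, tends to $0$. Then
$R_j(\pi)\le I_j(W)$ for all $j$.
\end{theorem}

If $\pi$ satisfies the weak inequalities, then moving a small fraction of its mass
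to $0$ gives \eqref{eq:cond}. So the two parts match up to closure. The next
statement gives the limits of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:limits}
Consider codes $\cC(k,c)$ whose profiles tend to $\pi$, with mean $R>0$, and whose
error probability tends to $0$ on every DMC with $I(W)\ge C$.

(i) We have $\|\pi-\pi^C\|_1\le2(C-R)$.

(ii) If the decoder is the SC decoder of \cite{pb}, with ties broken at random,
then $R\le\lceil C\rceil C/r$.

(iii) On a channel whose transition probabilities are all positive, every decoder
has error probability at least $2^{-N^{1/2+o(1)}}$.
\end{proposition}

The proof of Theorem~\ref{thm:region} starts from an entropy formula. Let $(U,A)$
and $(Z,B)$ be pairs of finite random variables with $U,Z\in\Z_q$. A \emph{system}
of length $N$ consists of $N$ copies $(u,\omega_u)$ of the first pair and $N$
copies $(z,\omega_z)$ of the second, all $2N$ of them independent. Put
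\begin{gather*}
 \xi=(u,z),\quad \omega=(\omega_u,\omega_z),\quad w=uG_N,\quad s=w+z,\\
 D_n=H(u|s,\omega)=H(\xi|s,\omega),\\
 h_j=H(U\mid[U]_j,A),\qquad h_j'=H(Z\mid[Z]_j,B).
\end{gather*}

\begin{theorem}\label{thm:ent}
The sequence $D_n/N$ is nonincreasing and tends to
$\Lambda=\max_{0\le j\le r}\,(h_j+h'_j-(r-j))$.
\end{theorem}

The term $j=r$ shows that $\Lambda\ge0$. By Dini's theorem, the convergence is
uniform over all pairs with given alphabets. We now deduce Theorem~\ref{thm:main};
the remaining proofs are given later.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $\epsilon>0$ with $(1-\epsilon)C-r\epsilon>R$. Let $\pi$ be
$(1-\epsilon)\pi^C$ plus mass $\epsilon$ at $0$, so that $\kappa=\lceil C\rceil$.
Take $0<2\delta<\epsilon(C-\kappa+1)$. Merge the outputs of a channel whose
posterior distributions lie in the same cell of a fine partition of the simplex.
This reduces every DMC to one fixed output alphabet $\cY$ and loses at most
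$\delta$ in $I(W)$.

Let $\cW$ consist of the channels to $\cY$ with $I(W)\ge C-2\delta$. For $j<\kappa$
we have $R_j(\pi)=(1-\epsilon)(C-j)$, so \eqref{eq:Ij} implies \eqref{eq:cond}.

To pass to a single code we use the approximation argument of \cite{bbt}. Only
$N^{O(1)}$ channels in $\cW$ have all entries in $N^{-2}\Z$. By Markov's inequality
and the law of large numbers, some code from the ensemble of
Theorem~\ref{thm:region} has rate at least $R$ and satisfies (a) and (b) on all of
them.

Given $W:\Z_q\to\cY$ with $I(W)\ge C-\delta$, round the entries of
$(1-\frac1{2N})W$ up to $N^{-2}\Z$ and put the remaining mass on one output. For
large $N$ the resulting channel $W'$ lies in $\cW$, and $W^N\le2(W')^N$ entrywise.
Hence a decoder for $W'$ at most doubles its error probability when used on $W$.
\end{IEEEproof}

\subsection{The transmission scheme}\label{sec:scheme}
Suppose that $x=uG_N+c$ is sent, with $c$ uniform, and that $y$ is received. Then
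$x$ is uniform and independent of $(u,k)$. Put $z=-x$, $\omega_u=k$ and
$\omega_z=y$. The receiver knows $\omega$ and $s=uG_N+z=-c$. If all the $k_S$ are
drawn from $\pi$, this is a system with
\begin{equation}\label{eq:dict}
 h_j=R_j(\pi),\qquad h'_j=r-j-I_j(W).
\end{equation}
Under \eqref{eq:cond} it has $\Lambda=0$.

Given $u$, the observations $o_S=(s_S,y_S)$ are independent with laws $P_{w_S}$,
where $P_v(s,y)=W(y|v-s)/q$. Suppose that $P_v=P_{v'}$ and
$[v]_\kappa\ne[v']_\kappa$. Then $W$ is invariant under adding $v-v'$ to its input,
and hence under adding $2^{\kappa-1}$. This gives $I_{\kappa-1}(W)=0$, contrary to
\eqref{eq:cond}. By compactness there are $\tau>0$ and $\zeta<1$ such that, on
$\cW$,
\begin{equation}\label{eq:sep}
 \|P_v-P_{v'}\|\ge\tau,\qquad \sum_o\sqrt{P_v(o)P_{v'}(o)}\le\zeta
\end{equation}
whenever $[v]_\kappa\ne[v']_\kappa$. Here $\|\cdot\|$ is the total variation
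distance.

We now construct $F$. For large $l$ there is a family $\cB_l$ of subsets of an
$l$-set, of density at most $2l^{-1/4}$, with this property: for each
$T\notin\cB_l$, at least $l^{3/4}/4$ elements $a\notin T$ satisfy
$T\cup\{a\}\in\cB_l$. To obtain it, include every set with probability $l^{-1/4}$
and then add the sets that violate the property. For a uniform $T$ the number of
such $a$ is binomial with mean $l^{3/4}/2$. Thus the added sets have expected
density at most $e^{-l^{3/4}/16}$.

Fix large constants $\lambda$, $L$ and $m_0$, in this order. For large $n$ write
$n=m+2(l_1+\dots+l_t)$, where
\begin{equation}\label{eq:l}
\begin{gathered}
 m_0\le m\le m_0+L,\qquad L/3\le l_1\le L^2,\\
 \tfrac12\sqrt{l_i}\le l_{i-1}\le\sqrt{l_i},\qquad l_t\ge n/3 .
\end{gathered}
\end{equation}
To find these numbers, start from $\nu=n-m_0$. While $\nu>L$, take
$l=\lfloor(\nu-\sqrt\nu)/2\rfloor$ and replace $\nu$ by $\nu-2l$. This produces
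$l_t,\dots,l_1$, and the remainder is added to $m_0$.

Split $\{1,\dots,n\}$ into a set $J_0$ of size $m$ and sets $J_i,J_i'$ of size
$l_i$, $1\le i\le t$. A position $S$ belongs to $F$ if one of the following holds:
\begin{itemize}
\item[(F1)] $|S\cap J_0|>m/2+\lambda\sqrt m$;
\item[(F2)] $S\cap J_i\in\cB_{l_i}$ or $S\cap J'_i\in\cB_{l_i}$ for some $i\ge1$;
\item[(F3)] $|S|>n/2+n^{2/3}$.
\end{itemize}
The density of $F$ is at most $e^{-2\lambda^2}+4\sum_il_i^{-1/4}+o(1)$. This is
below $\epsilon$ when $\lambda$ and $L$ are large.

\subsection{Proof of Theorem \ref{thm:ent}}
Given $[u]_j$ and $[z]_j$, the vector $s$ takes at most $2^{N(r-j)}$ values.
Therefore
\begin{equation}\label{eq:low}
 D_n\ge H(\xi\mid s,\omega,[\xi]_j)\ge N(h_j+h_j'-(r-j)).
\end{equation}
The same computation applies to a fixed allocation. With \eqref{eq:dict} and Fano's
inequality it proves the converse part of Theorem~\ref{thm:region}.

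For the upper bound we show that the uncertainty about $w$ is confined to a
subgroup, and then compare the entropies of $u$ and $z$ along a subgroup with its
size. Let $U_V$ be the uniform law on a subgroup $V$. The Ruzsa distance between
laws $\mu,\nu$ is
\[
 \rho(\mu,\nu)=H(T-T')-\tfrac12H(T)-\tfrac12H(T'),
\]
where $T\sim\mu$ and $T'\sim\nu$ are independent. It is nonnegative and satisfies
the triangle inequality. We use the following result \cite[Thm.~1.3]{ggmt}.

\smallskip
\noindent(PFR) \emph{There is a constant $c_q$ such that, for any laws $\mu,\nu$ on
a finite abelian group annihilated by $q$, some subgroup $V$ satisfies
$\rho(\mu,U_V),\rho(\nu,U_V)\le c_q\,\rho(\mu,\nu)$.}

\smallskip
Since $H(\mu*U_V)=H(\mu\bmod V)+\log|V|$, the first two quantities below are
nonnegative and add up to $2\rho(\mu,U_V)$, and the third is at most the second.
Hence each of
\begin{equation}\label{eq:three}
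 H(\mu\bmod V),\ \ H(\mu*U_V)-H(\mu),\ \ \log|V|-H(\mu)
\end{equation}
is at most $2\rho(\mu,U_V)$.

\subsubsection{A subgroup that carries the uncertainty}
For $T\sim\mu$ independent of the system, put
\[
 \phi(\mu)=I(T;s+T|\omega)=H(s+T|\omega)-H(s|\omega).
\]
Data processing gives
\begin{gather}
 \phi(\mu*\nu)\le\phi(\mu)+\phi(\nu),\label{eq:sub}\\
 \phi(\nu)\le\phi(\mu*\nu)\le\phi(\mu)+H(\mu*\nu)-H(\mu).\label{eq:sub2}
\end{gather}
Let $\mu$ be the conditional law of $w$ given $(s,\omega)$, regarded as a random
law, and let $\Delta_n=\E\phi(\mu)$. By \eqref{eq:G}, the system of length $2N$
consists of two independent systems of length $N$, with observed vector
$(s,w+s')$. The chain rule gives
\[
 D_{n+1}=H(u|s,w+s',\omega,\omega')+D_n=2D_n-\Delta_n .
\]
Thus $D_n/N$ is nonincreasing. It converges, so $\Delta_n=o(N)$.

\begin{lemma}\label{lem:V}
There are subgroups $V=V_n\le\Z_q^N$ such that $H(w\bmod V\mid s,\omega)=o(N)$ and
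$\phi(U_V)=o(N)$.
\end{lemma}
\begin{IEEEproof}
Let $K\to\infty$ so slowly that $\beta=rN/K+2^K\Delta_n=o(N)$. Let $\nu_i$ be the
convolution of $2^i$ independent copies of the random law $\mu$. Since
$0\le\E H(\nu_i)\le rN$, some $i<K$ has $\E H(\nu_{i+1})-\E H(\nu_i)\le rN/K$.

Let $\nu,\nu'$ be independent copies of $\nu_i$, and let $\check\nu'$ be the
reflection of $\nu'$. The last difference equals $\E\rho(\nu,\check\nu')$. By
\eqref{eq:sub} we can therefore fix a value of $\nu'$ with
$\E\rho(\nu,\check\nu')+\phi(\nu')\le\beta$.

Now (PFR) gives a subgroup $V$ with
$\rho(\nu',U_V)=\rho(\check\nu',U_V)\le c_q\beta$. The triangle inequality gives
$\E\rho(\nu,U_V)\le(c_q+1)\beta$. By \eqref{eq:three},
\[
 \E H(\mu\bmod V)\le\E H(\nu\bmod V)\le2(c_q+1)\beta .
\]
By \eqref{eq:sub2} and \eqref{eq:three}, $\phi(U_V)\le\phi(\nu')+2c_q\beta$.
\end{IEEEproof}

\subsubsection{Entropy along a subgroup}
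For $Q\le\Z_q^N$ define $n_j(Q)$ by
$Q\cong\bigoplus_{j<r}(2^j\Z_q)^{n_j(Q)}$. Then $\sum_jn_j(Q)\le N$ and
$\log|Q|=\sum_jn_j(Q)(r-j)$.

\begin{lemma}\label{lem:count}
Let the subgroup $Q$ be a function of a random variable $\Theta$ with
$I(\Theta;u,\omega_u)=o(N)$. Then
\[
 H(u\mid u\bmod Q,\omega_u,\Theta)\le\sum_jh_j\,\E n_j(Q)+o(N).
\]
The same holds for $(z,\omega_z)$, with $h'_j$ in place of $h_j$.
\end{lemma}
\begin{IEEEproof}
Fix $\Theta=\vartheta$. The standard form of a generator matrix over $\Z_q$
\cite{cs} provides disjoint sets of positions $A_0,\dots,A_{r-1}$ with
$|A_j|=n_j(Q)$. For $0\le j\le r$, every element of $Q$ that vanishes on
$A_0\cup\dots\cup A_{j-1}$ is divisible by $2^j$.

Given $u\bmod Q$, reveal $u$ on $A_0,A_1,\dots$ in turn. When $A_j$ is reached,
$[u]_j$ is known, and at the end $u$ is known. So the entropy given
$\Theta=\vartheta$ is at most
\[
 \sum_j\sum_{S\in A_j}H(u_S\mid[u_S]_j,\omega_{u,S},\Theta=\vartheta).
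\]
By independence, $\sum_SI(\Theta;u_S,\omega_{u,S})=o(N)$. By Pinsker's inequality,
the conditional law of $(u_S,\omega_{u,S})$ is within $o(1)$ of the law of $(U,A)$,
on average over $S$ and $\vartheta$. The claim follows from the uniform continuity
of entropy.
\end{IEEEproof}

\subsubsection{Comparison with a noisier system}
Fix $\theta\in(0,1)$. Put each of the $2N$ coordinates of $\xi$ in a set $E$
independently with probability $\theta$. Let $\eta$ be uniform on $E$ and zero
elsewhere. Put $\xi^+=\xi+\eta$, and obtain $\omega^+$ from $\omega$ by writing a
new symbol on $E$. This defines the \emph{erased system}, whose quantities we mark
by $+$. We have
\begin{equation}\label{eq:erase}
 D_n^+\ge D_n,\qquad\phi^+\le\phi,\qquad\Lambda^+\le\Lambda+2r\theta .
\end{equation}
The first inequality follows by revealing $\eta$ and $\omega$, the second from data
processing, and the third from the definition of $\Lambda$.

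\begin{lemma}\label{lem:key}
Let $V\le V^+$ be subgroups with $\phi(U_V)=o(N)$ and
$H(w^+\bmod V^+\mid s^+,\omega^+)=o(N)$. Then
$D_n\le N\Lambda+\log|V^+/V|+o(N)$.
\end{lemma}
\begin{IEEEproof}
Put $\sigma=(s\bmod V,\omega)$ and $\bar w=w\bmod V^+$. Let $\xi'$ be a copy of
$\xi$ that is conditionally independent of it given $\sigma$. Put
\[
 v=s'-s\in V,\qquad g=\bar w'-\bar w .
\]

(a) \emph{$v$ is almost independent of $(\xi,\omega)$.} From
$H(s\bmod V|\omega)+\log|V|=H(s|\omega)+\phi(U_V)$ we get
\begin{equation}\label{eq:s}
 H(s|\sigma)=\log|V|-o(N).
\end{equation}
Since $H(v|\xi,\omega)=H(s|\sigma)$ and $H(v)\le\log|V|$, it follows that
$I(v;\xi,\omega)=o(N)$.

(b) \emph{The same is true of $g$.} Erase $\xi$ and $\xi'$ using the same pair
$(E,\eta)$, independent of everything else. This does not change $v$ or $g$. The
pair $(\xi'+\eta,\omega^+)$ is a copy of the erased system, and its observed vector
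is $s^++v$. By assumption, therefore, $H(g|v,\xi^+,\omega^+)=o(N)$.

For independent $X_1,X_2,\dots$ and any $\Theta$, all independent of $E$, we have
$I(\Theta;X_{E^c}|E)\le(1-\theta)I(\Theta;X)$. Indeed, in the chain rule the $i$th
term is present with probability $1-\theta$, and it is then at most
$I(\Theta;X_i|X_1,\dots,X_{i-1})$. Apply this to the $2N$ coordinates of
$(\xi,\omega)$:
\begin{align*}
 H(g|v)&\le I(g,v;\xi^+,\omega^+)+o(N)\\
 &\le(1-\theta)I(g,v;\xi,\omega)+o(N)\\
 &\le(1-\theta)H(g|v)+o(N),
\end{align*}
where the last step uses (a). Hence $H(g|v)=o(N)$ and $I(g;\xi,\omega)=o(N)$.

(c) \emph{A second subgroup.} By (b),
\[
 H(g|\sigma)\le H(g)=H(g|\xi,\omega)+o(N)=H(\bar w|\sigma)+o(N).
\]
Thus the conditional law of $\bar w$ given $\sigma$ has average Ruzsa distance
$o(N)$ from itself. Apply (PFR) in $\Z_q^N/V^+$ for each $\sigma$, and use
\eqref{eq:three}. We obtain subgroups $Q_\sigma\ge V^+$ with
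$H(w\bmod Q_\sigma|\sigma)=o(N)$ and
\begin{equation}\label{eq:Q}
 \E\log|Q_\sigma|\le\log|V^+|+H(\bar w|\sigma)+o(N).
\end{equation}
In particular, $H(g\bmod Q_\sigma|\sigma)=o(N)$.

(d) \emph{Making it almost independent of the system.} Draw $\sigma^*$ from the
conditional law of $\sigma$ given $g$, conditionally independently of
$(\xi,\xi',\omega)$. Put $Q=Q_{\sigma^*}$. Then $H(g\bmod Q|\sigma^*)=o(N)$, and by
(b)
\[
 I(\sigma^*;\xi,\xi',\omega)=I(\sigma;g)=o(N).
\]
Since $v\in Q$, we have $w'\equiv w+g$ and $z'\equiv z-g$ modulo $Q$. Consequently
\begin{align*}
 H(u|\sigma)&=H(u'|\xi,\omega)\\
 &\le H(u'\mid\xi,\omega,\sigma^*,g\bmod Q)+o(N)\\
 &\le H(u'\mid u'\bmod QG_N^{-1},\omega_u,\sigma^*)+o(N),
\end{align*}
and likewise for $z$, with the subgroup $Q$. The groups $Q$ and $QG_N^{-1}$ are
isomorphic, so Lemma~\ref{lem:count} gives
\begin{align}
 H(u|\sigma)+H(z|\sigma)&\le\sum_j(h_j+h'_j)\E n_j(Q)+o(N)\nonumber\\
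 &\le N\Lambda+\E\log|Q|+o(N).\label{eq:up}
\end{align}

(e) \emph{Conclusion.} Given $\sigma$, each of $u$ and $z$ determines $\bar w$.
Using \eqref{eq:s},
\begin{align*}
 H(u|\sigma)+H(z|\sigma)&\ge H(\xi|\sigma)+H(\bar w|\sigma)\\
 &=D_n+\log|V|+H(\bar w|\sigma)-o(N).
\end{align*}
Together with \eqref{eq:up} and \eqref{eq:Q}, this proves the lemma.
\end{IEEEproof}

To finish, fix an integer $K>1$ and put $\theta=K^{-2}$. Let system $i$ be the
result of erasing $i$ times, $0\le i\le K$. Let $V^{(i)}$ be the sum of the
subgroups that Lemma~\ref{lem:V} gives for systems $0,\dots,i$. By \eqref{eq:sub}
and \eqref{eq:erase}, Lemma~\ref{lem:key} applies to system $i<K$ with $V=V^{(i)}$
and $V^+=V^{(i+1)}$. For each $n$, some $i<K$ has $\log|V^{(i+1)}/V^{(i)}|\le rN/K$.
By \eqref{eq:erase}, $\limsup D_n/N\le\Lambda+3r/K$. Letting $K\to\infty$ proves
Theorem~\ref{thm:ent}.

\subsection{Decoding and its error probability}
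We now prove the direct part of Theorem~\ref{thm:region}.

\subsubsection{Estimates in a short block}
The next lemma uses the area and nesting arguments familiar from Reed--Muller codes
\cite{ay,rp}.

\begin{lemma}\label{lem:base}
Consider the system \eqref{eq:dict} of length $2^m$. As $m\to\infty$, the value
$[w_S]_\kappa$ can be estimated from $(k,o)$ with error probability $o(1)$,
uniformly over $W\in\cW$ and $|S|\le m/2+\lambda\sqrt m$.
\end{lemma}
\begin{IEEEproof}
Let $o_{\sim S}$ denote all observations except $o_S$. By symmetry,
\[
 \beta(m,|S|)=H(o_S|k,o_{\sim S})-H(o_S|w_S)
\]
depends on $S$ only through its size.

Erase each channel output with a small probability $\theta$, so that \eqref{eq:cond}
still holds. This amounts to deleting $o_S$ on a random set $E$. By
Theorem~\ref{thm:ent} and the chain rule,
\[
 o(2^m)=H(u|k,o_{E^c},E)\ge I(u;o_E|k,o_{E^c},E)
\]
and the right side is at least $\theta\sum_S\beta(m,|S|)$.

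The sets that do not contain $m$ form a system of length $2^{m-1}$, so
$\beta(m,i)\le\beta(m-1,i)$. Once their symbols are revealed, the other sets form
an independent system of the same length, so $\beta(m-1,i)\le\beta(m,i+1)$. Thus
$\beta(m,i)$ is nondecreasing in $i$. The fraction of sets larger than
$m/2+\lambda\sqrt m$ is bounded away from zero. Hence $\beta(m,|S|)\to0$ uniformly
in the stated range.

Let $\bar P$ be the conditional law of $o_S$ given $(k,o_{\sim S})$. By Pinsker's
inequality, $\beta(m,|S|)\ge2\E\|P_{w_S}-\bar P\|^2$. Choose $v$ for which $P_v$ is
nearest to $\bar P$. By \eqref{eq:sep}, $[v]_\kappa\ne[w_S]_\kappa$ requires
$\|P_{w_S}-\bar P\|\ge\tau/2$, which has probability at most
$2\beta(m,|S|)/\tau^2$.
\end{IEEEproof}

Choose $m_0$ so that this error probability is at most $p_0=e^{-L^2}$ for all
$m\ge m_0$.

\subsubsection{Proof of (a)}
For $S\in F$ the receiver draws dummy values $k_S,u_S$, with the same law as at the
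other positions, and adds their contribution to $s$. We then have the system
\eqref{eq:dict}, with the symbols on $F$ known. At the end the dummy values can be
fixed without increasing the average error probability.

Define the \emph{rank} of $S$ as the vector
\[
 \big(|S\cap(J_t\cup J_t')|,\dots,|S\cap(J_1\cup J_1')|,\,|S\cap J_0|\big).
\]
The decoder treats the ranks in increasing lexicographic order. Note that the proper
subsets of $S$ come before $S$, whereas in SC decoding they come after it. To bound
the probability of a first error, we may supply the decoder with the true symbols of
all smaller ranks.

The \emph{$i$-block} of $S$ consists of the sets that agree with $S$ on
$J_a\cup J_a'$ for all $a>i$. Call $S$ \emph{$i$-regular} if (F1) fails and (F2)
fails for the indices $1,\dots,i$. For every $i$-regular $S$ of the current rank we
construct a stage-$i$ estimate of $u_S$. Its error will be a function of the
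variables $(u,k,z,y)$ in the $i$-block of $S$. Let $p_i$ be a bound on the
probability that this error is nonzero.

\emph{Stage $0$.} For $T$ in the $0$-block of $S$, the subsets of $T$ outside that
block have smaller rank than $S$. Subtracting their symbols leaves a system of
length $2^m$. Apply Lemma~\ref{lem:base} to it, and subtract the symbols at the
remaining proper subsets of $S$. Since $u_S<2^\kappa$, this estimates $u_S$ with
error probability at most $p_0$.

\emph{Stage $i\ge1$.} Put $l=l_i$, $M=\lceil l^{3/4}/4\rceil$, $T=S\cap J_i$ and
$T'=S\cap J_i'$. Choose $M$ elements $a$ with $T\cup\{a\}\in\cB_l$ and $M$ elements
$a'$ with $T'\cup\{a'\}\in\cB_l$. Each of the $M^2$ sets $S^*=S\cup\{a,a'\}$ will
give a noisy sample of $u_S$.

A subset of $S^*$ that contains $T\cup\{a\}$ or $T'\cup\{a'\}$ lies in $F$. Every
other subset has smaller rank than $S$, except for the sets
\[
 S^*\setminus\{b,b'\},\qquad b\in T\cup\{a\},\quad b'\in T'\cup\{a'\}.
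\]
These have the same rank as $S$ and are $(i-1)$-regular. One of them is $S$. Subtract
from $s_{S^*}$ the stage-$(i-1)$ estimates for the others, and the known symbols at
all remaining subsets. The result is
\[
 u_S+z_{S^*}+e_a+e'_{a'}+e_{aa'} .
\]
Here $e_a$ collects the errors with $b\ne a$, $b'=a'$; $e'_{a'}$ those with $b=a$,
$b'\ne a'$; and $e_{aa'}$ those with $b\ne a$, $b'\ne a'$. Pair this value with
$y_{S^*}$ to form a sample. The stage-$i$ estimate is the $v<2^\kappa$ for which
$P_v$ is nearest to the empirical law of the $M^2$ samples.

The variables $u_S$, $(z_{S^*},y_{S^*})$, $e_a$, $e'_{a'}$, $e_{aa'}$, taken over
all $a,a'$, depend on disjoint collections of $(i-1)$-blocks. They are therefore
mutually independent. Each $e_a$ and $e'_{a'}$ is nonzero with probability at most
$lp_{i-1}$, and each $e_{aa'}$ with probability at most $l^2p_{i-1}$.

Assume that $l^2p_{i-1}\le\tau/8$, and first omit the terms $e_a,e'_{a'}$. Given
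$u_S$, the samples are then independent, and their laws are within $\tau/8$ of
$P_{u_S}$. By Hoeffding's inequality, their empirical law is at distance less than
$\tau/4$ from its mean, except with probability $2^{q|\cY|}e^{-\tau^2M^2/8}$.

Suppose also that at most $\tau M/16$ of the $e_a$ and at most $\tau M/16$ of the
$e'_{a'}$ are nonzero. Restoring these terms then moves the empirical law by at most
$\tau/8$. It stays at distance less than $\tau/2$ from $P_{u_S}$, and the estimate
is correct by \eqref{eq:sep}. So we may take
\begin{equation}\label{eq:rec}
 p_i=2^{M+1}(lp_{i-1})^{\tau M/16}+2^{q|\cY|}e^{-\tau^2M^2/8}.
\end{equation}

Suppose that $p_{i-1}\le\exp(-l_i^{3/5})$; by \eqref{eq:l} this holds for $i=1$. The
two terms in \eqref{eq:rec} are then $\exp(-\Omega(l^{27/20}))$ and
$\exp(-\Omega(l^{3/2}))$. If $L$ is large in terms of $\tau$ and $q|\cY|$, then the
assumption $l^2p_{i-1}\le\tau/8$ holds and $p_i\le\exp(-l_i^{5/4})$. For $i<t$,
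\eqref{eq:l} gives $l_i^{5/4}\ge l_{i+1}^{3/5}$, so the induction continues. Every
$S\notin F$ is $t$-regular. The block error probability is therefore at most
\[
 Np_t\le N\exp(-(n/3)^{5/4})=2^{-\Omega(n^{5/4})}.
\]

It remains to count operations. By \eqref{eq:l}, $\prod_il_i\le n^2$ and
$t=O(\log\log n)$, so there are $(m+1)\prod_i(2l_i+1)=O(n^3)$ ranks. For each rank,
one multiplication by $G_N$ gives the contribution of all known symbols to $s$, at
cost $O(Nn)$. Each estimate is computed once. It costs $O(1)$ at stage $0$, since
$m$ is bounded, and $O(M^2l_i^2)=O(l_i^{7/2})$ at stage $i$. The total is $O(Nn^4)$.

\subsubsection{Proof of (b)}
As in \cite{as}, we first locate the message approximately and then count the
codewords near it. Let $\mathcal R_\kappa$ be the span over $\Z_{2^\kappa}$ of the
rows of $G_N$ with $|S|\le n/2+n^{2/3}$. Put
\[
 \ell=N^{3/4},\qquad d_0=2^{n/2-n^{2/3}},\qquad d_1=n^2\ell .
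\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:wt}
Every nonzero word of $\mathcal R_\kappa$ has Hamming weight at least $d_0$.
Uniformly for $d_0\le d\le d_1$, at most $2^{o(d)}$ words have weight at most $d$.
\end{lemma}

It suffices to exhibit one decoder with the claimed error probability. Let $P_Y$ be
the output law of $W$. The receiver selects each position with a small probability
$\theta$, forming a set $E$. On $E$ it sets $o_S$ aside and replaces it by an
independent pair with law $U_{\Z_q}\times P_Y$. The modified observations $\tilde o$
are those of the channel $\tilde W=(1-\theta)W+\theta P_Y$. For small $\theta$ these
channels satisfy \eqref{eq:cond}. We construct $F$ for the union of $\cW$ with this
compact set.

\emph{A list.} Consider the product space of the $N$ tuples
$(u_S,k_S,\tilde z_S,\tilde y_S)$. The decoder of part (a) for $\tilde W$ succeeds
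on a subset of probability at least $1/2$. We use the blowing-up method \cite{agk}.
Apply McDiarmid's inequality \cite{mcd} to the Hamming distance from this subset.
For large $N$, the distance exceeds $\ell$ with probability at most $e^{-\sqrt N}$.

The receiver tries every change of at most $\ell$ tuples. A change is specified by
increments of $u_S,\tilde z_S$ and new values of $k_S,\tilde y_S$, so its effect on
$\tilde s$ can be computed. For each change the receiver runs the decoder, subtracts
the increment of $u$, and keeps the result if it is a valid message. The list has at
most $N^{2\ell}$ entries, and it contains $u$ except with probability
$e^{-\sqrt N}$.

\emph{Selection from the list.} Let the distance between messages $u,u'$ be the
weight of $[(u'-u)G_N]_\kappa$. Compare two list entries by their likelihoods for
the original observations. Use all positions if their distance is at most $d_1$, and
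only the positions in $E$ otherwise. Output the entry that strictly wins all its
comparisons, if there is one.

Condition on $(u,k,\tilde o)$, which fixes the list. The events $S\in E$ remain
independent. Each has probability at least $\theta/q$, because
$W(y|x)\le qP_Y(y)$. On $E$ the original observations are still independent with
laws $P_{w_S}$. By the Bhattacharyya bound and \eqref{eq:sep}, $u$ fails to beat
some entry at distance more than $d_1$ with probability at most
\[
 N^{2\ell}\big(1-\theta(1-\zeta)/q\big)^{d_1}\le e^{-\sqrt N}.
\]

For the close competitors we take a union bound over all messages. By (F3), the word
$[(u'-u)G_N]_\kappa$ lies in $\mathcal R_\kappa$, and together with $u$ it
determines $u'$. By Lemma~\ref{lem:wt} their contribution is at most
\[
 \sum_{d_0\le d\le d_1}2^{o(d)}\zeta^d=2^{-\Omega(d_0)}.
\]
Since $d_0=N^{1/2-o(1)}$, this proves (b) and completes the proof of
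Theorem~\ref{thm:region}.

\section{Ordered channels}\label{sec:ord}
The ordered erasure channel of \cite{pb} draws $K$ from a distribution $\pi^*$ and
outputs $(K,[x]_K)$. It is symmetric, and $I_j(W)=R_j(\pi^*)$. Polarization produces
the profile $\pi^*$. By Theorem~\ref{thm:region}, the profiles that can be
approached at capacity are exactly those $\pi$ with the same mean as $\pi^*$ and
$R_j(\pi)\le R_j(\pi^*)$ for all $j$. In other words, $\pi$ must precede $\pi^*$ in
the convex order. The bits can be spread more evenly than polarization spreads them,
but not less evenly.

\begin{IEEEproof}[Proof of Proposition \ref{prop:limits}]
(i) Put $\kappa=\lceil C\rceil$ and use the ordered erasure channel with
$\pi^*=\pi^C$. Its output depends only on $[x]_\kappa$, so for large $N$ all
$k_S\le\kappa$. The error probability does not depend on $c$. Hence the converse in
Theorem~\ref{thm:region}, with $j=\kappa-1$, gives $\pi_\kappa\le\pi^C_\kappa$.
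Moreover,
\[
 C-R=(\pi^C_\kappa-\pi_\kappa)+\sum_{i<\kappa-1}(\kappa-1-i)\pi_i .
\]
Thus $\sum_{i\ne\kappa-1}|\pi_i-\pi_i^C|\le C-R$, which implies (i).

(ii) Use also the $q$-ary erasure channel of capacity $C$. Its virtual channels are
erasure channels whose parameters follow the binary recursion of \cite{ari}. So the
fraction with erasure probability below $1/2$ tends to $C/r$. A data bit in any
other position makes the SC decoder fail with probability at least $1/4$. Since
$k_S\le\lceil C\rceil$, (ii) follows.

(iii) As $R>0$, some $S$ with $k_S\ge1$ has $|S|\ge n/2-O(\sqrt n)$. Its row in
$G_N$ has weight $d=2^{n-|S|}\le N^{1/2+o(1)}$. Pair the messages that differ only
in the last bit of $u_S$. If $p$ is the least transition probability, any test
between the two members of a pair has average error at least $p^d/2$.
\end{IEEEproof}

The ordered symmetric channel of \cite{pb} has additive noise modulo $q$, so it is
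also symmetric. Hence the allocation of Theorem~\ref{thm:main}, with all frozen bits
equal to zero, serves every ordered erasure channel and every ordered symmetric
channel of capacity at least $C$.

For $q=2$, Theorem~\ref{thm:region} takes a simple form. Keep each row of
$H_2^{\otimes n}$ outside $F$ independently with probability $R$. On a symmetric
channel of capacity greater than $R$, and with $F$ chosen as in the theorem, the
resulting linear code satisfies (a) and (b) on average.

\section{Conclusion}
The multilevel codes of \cite{pb} need not be matched to the channel. The reason is
the alignment of the data with the least significant bits: by \eqref{eq:Ij}, an even
allocation then satisfies the constraints of every channel of sufficient capacity.
Near capacity this allocation is forced, and the exponent $1/2$ cannot be raised.

Our proof gives no useful bound on the length needed for a given gap to capacity. We
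also do not know whether an efficient decoder can attain the error probability
$2^{-N^\alpha}$ for these codes.

\section*{Appendix}
\emph{Proof of Lemma \ref{lem:wt}.} The code $\mathcal R_1$ is the binary
Reed--Muller code of degree at most $n/2+n^{2/3}$, and its distance is at least
$d_0$. Since $G_N$ is invertible, the words of $\mathcal R_\kappa$ that vanish
modulo $2$ are the doubles of the words of $\mathcal R_{\kappa-1}$. This gives the
first claim by induction.

Let $A_\kappa(d)$ count the words of weight at most $d$. Two such words with the same
residue modulo $2$ differ by the double of a word of weight at most $2d$. Hence
$A_\kappa(d)\le A_1(d)A_{\kappa-1}(2d)$, and so $A_\kappa(d)\le A_1(qd)^\kappa$. It
remains to show that $\log A_1(d)=o(d)$ for $d_0\le d\le qd_1$.

We use the derivative method of Kaufman, Lovett and Porat \cite{klp}; see also
\cite{ss}. Let $j$ be the largest integer with $2^jd\le N/4$. Then $2^{n-j}<8d$, and
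$j\ge n/5$ for large $n$. Let $f\in\mathcal R_1$ have weight at most $d$. For
independent uniform $a_1,\dots,a_j\in\Z_2^n$ put
\[
 f_a(x)=\sum_{I\subseteq\{1,\dots,j\}}f\Big(x+\sum_{i\in I}a_i\Big).
\]
Each term with $I\neq\emptyset$ is nonzero with probability at most $d/N$, so
$f_a(x)=f(x)$ with probability at least $3/4$. The majority of $8n+1$ independent
derivatives is wrong at a given $x$ with probability less than $e^{-n}$. Therefore
$f$ is, at every point, the majority of some $8n+1$ of its derivatives.

A derivative is zero if the $a_i$ are linearly dependent. Otherwise it is a
polynomial of degree at most $n/2+n^{2/3}-j$ on the quotient by their span. By
Hoeffding's inequality, the space of such polynomials has dimension at most
\[
 2^{n-j}\exp\big(-2(j/2-n^{2/3})^2/n\big)\le8d\,e^{-n/60}.
\]
The vectors $a_i$ take at most $n^2$ bits to specify. Thus
$\log A_1(d)\le(8n+1)(n^2+8d\,e^{-n/60})=o(d)$.

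\end{document}
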